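# SHARP COMPARISON COUNTS FOR DIRECT SEARCH AT REGULAR SOLUTIONS OF NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct search method advances by asking yes-or-no questions about function values. We determine how many questions are needed, asymptotically, for each bit of accuracy at a regular Karush–Kuhn–Tucker point of a smooth problem with $n$ variables, $1\le m<n$ active constraints, and no active bound. Comparisons of augmented Lagrangian values locate the point and its multipliers with $n+m$ questions per bit, and no other questions do better. If the multipliers are nonzero, methods built from linear tests on one function at a time need $n+m(n-m)$ questions per bit, and this number is also attained. The latter bound applies to every method that sees the problem only through comparisons of the extreme barrier function. The lower bounds allow randomization and hold for almost every small affine perturbation of any such problem. The upper bounds are local, but we combine the augmented Lagrangian scheme with the algorithm of Lewis and Torczon so that it keeps that algorithm's global convergence.

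**Key words.** augmented Lagrangian, direct search, extreme barrier, lower bounds, nonlinear programming, pattern search

**1. Introduction.** This paper concerns the speed at which direct search can solve

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad \ell\le x\le u, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $c=(c_1,\dots,c_m)$, $m\ge1$, and $\ell<u$. We also treat the constraints $c(x)\le0$. Throughout, $d=n-m$.

Lewis and Torczon [12] obtained a convergent direct search method for (1.1) by applying pattern search to an augmented Lagrangian. They took this route because they saw no way to fit a pattern to curved constraints without first-order information. Convergent methods with feasible iterates were later found for inequality constraints [1], so convergence alone does not separate the two approaches. We show that speed does.

We count the yes-or-no questions, such as comparisons of two merit values, that a method asks for each bit of accuracy. Consider a regular solution (Section 2) with no active bound and $m<n$. We prove the following bounds, in which the last three lower bounds assume nonzero multipliers.

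| Questions allowed | To be located | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | $(x^*,\lambda^*)$ | $n+m$ | $n+m$ |
| built from linear tests | $x^*$ | $n+m$ | $n+m$ |
| at most $s$ constraints in each linear test | $x^*$ | $m(d+1)/s$ | $m+n\lceil m/s\rceil$ |
| one function in each linear test | $x^*$ | $n+md$ | $n+md$ |
| extreme barrier, for $c(x)\le0$ | $x^*$ | $n+md$ | any number above $n+md+3m$ |

The lower bounds hold for almost every small affine perturbation of the data. The upper bounds require a good starting point, and the last one also requires two matrices known to a fixed precision. The first upper bound uses only comparisons of augmented Lagrangian values, and we give a globally convergent version of it. No entry depends on the conditioning of the problem.

The number $n+m$ counts the coordinates of a point and its multipliers. The number $n+md$ counts the coordinates of a point and a $d$-dimensional plane through it. Thus a method that tests the functions separately pays for the whole tangent space of the constraints, even when only $x^*$ is wanted. For $n=100$ and $m=50$ the two costs are 150 and 2600 questions per bit. This separation, with its exact constants, is our main result.

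The view of direct search as a sequence of comparisons goes back to Hooke and Jeeves [8]. Local convergence of unconstrained pattern search is studied in [5], and [6] surveys the recent theory. Teytaud and Gelly [15] showed by counting outcomes that comparisons give at best linear convergence, at a cost proportional to the dimension. The first lower bound in the table is their argument. Counting outcomes alone cannot give more than $n$ for $x^*$. Nearly optimal comparison methods are now known for estimating normal directions [14] and for smooth convex minimization [13]. Our calibration step uses the same idea of finding a normal by bisection.

The closest lower bounds come from convex optimization. Tsitsiklis and Luo [16] bounded the communication needed to minimize a sum of separately held functions. Kerger [10] and Zhang, Zhang, Qi, and Lin [18] proved nearly quadratic lower bounds for nonsmooth convex minimization from exact values. Vempala [17] proved that linear optimization over a convex body needs $\Omega(n^2/\log^2n)$ membership queries, nearly matching [11]. Kerger's proof keeps a product of uncertainty sets for hidden rows, as does our Proposition 7.2. These nearly quadratic bounds do not keep growing as the tolerance tends to zero, so they do not limit the rate of convergence. Conversely, our results do not imply them at coarse tolerances.

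Our main tool is a volume estimate for convex sets of nearly rank-deficient matrices. Its first part is a quantitative local analogue of Flanders' theorem on linear spaces of matrices of bounded rank [7].

**2. The augmented Lagrangian method of Lewis and Torczon.** Let $B=\{x\mid \ell\le x\le u\}$, $c_0=f$, and

$$L(x,\lambda)=f(x)+\lambda^Tc(x),\qquad \Phi(x;\lambda,\mu)=L(x,\lambda)+\frac1{2\mu}\|c(x)\|^2 .$$

Unmarked norms are Euclidean. We call $(x^*,\lambda^*)$ a *regular solution* if $x^*$ is interior to $B$, the functions have Lipschitz second derivatives near $x^*$, $c(x^*)=0$, $\nabla_xL(x^*,\lambda^*)=0$, and

$$\begin{bmatrix}W&A^T\\A&0\end{bmatrix}\ \text{ is nonsingular},\qquad W=\nabla^2_{xx}L(x^*,\lambda^*),\quad A=c'(x^*). \tag{2.1}$$

The algorithm of [12], which builds on [4], minimizes $\Phi$ over $B$ by pattern search until the pattern is small. It then either reduces $\mu$ or replaces $\lambda$ by $\bar\lambda=\lambda+c(x)/\mu$. We run it with unit scaling, the coordinate pattern, and no final stopping test, ending each inner iteration at an unsuccessful poll. We call this process the *driver*, and write $x^{(j)},\bar\lambda^{(j)}$ for the results of outer iteration $j$.

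THEOREM 2.1 ([12, Section 5, Theorems 5.2 and 5.6]).

*(i) Under (AS1)–(AS3) and (PS1) of [12], every outer iteration is finite, and every limit point of $x^{(j)}$ is a Karush–Kuhn–Tucker point.*

*(ii) Suppose also that $x^{(j)}\to x^*$, that (AS4) and (AS5) of [12] hold, and that the tolerance exponents of the algorithm satisfy $\alpha_\eta<\min(1,\alpha_\omega)$ and $\beta_\eta<\min(1,\beta_\omega)$. Then $(x^{(j)},\bar\lambda^{(j)})$ converges R-linearly to $(x^*,\lambda^*)$.*

The hypotheses in (i) ask for $C^2$ data, bounded iterates, a full-rank condition on the Jacobian at limit points, and compact initial level sets for the subproblems. Hypothesis (AS4) asks for Lipschitz second derivatives; we take it to hold throughout a neighborhood of $x^*$ in $B$. Hypothesis (AS5) asks for (2.1) on the free variables together with any subset of the variables whose bounds are active with zero multiplier. So, in case (ii), fixing the variables that are at their bounds leaves a regular solution.

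**3. Direct search methods and their questions.**

**3.1. The cost of a method.** A *method* asks a sequence of yes-or-no questions about $f$ and $c$. Each question, and the estimate held after $k$ questions, is determined by the preceding answers. A randomized method may also depend measurably on a random seed. Computation is free.

Let $\varepsilon_k$ be the error of the estimate after $k$ questions. A run *uses at most $D$ questions per bit* if $\limsup\varepsilon_k^{1/k}\le2^{-1/D}$. It *uses at least $D$ questions per bit* if $\liminf\varepsilon_k^{1/k}\ge2^{-1/D}$.

If each trial point is compared once with the incumbent, counting questions is the same as counting evaluations. Methods that compute their trial points from exact numerical values, such as interpolation methods, lie outside this model.

**3.2. Linear tests.** A *linear test* is an inequality

$$\sum_{i=0}^m\sum_{l}\beta_{il}\,c_i(y_l)\ge\beta ,$$

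with finitely many points $y_l$ and with coefficients chosen by the method. It *involves* $c_i$ if some $\beta_{il}\ne0$. A method is *linear* if, for some fixed $q$, each question is a Boolean function of at most $q$ linear tests. A linear method is *separable* if each test involves only one of $c_0,\dots,c_m$. It has *width $s\ge1$* if each test involves at most $s$ constraints, and possibly $f$.

A single question of a separable method may still concern all of the functions. Examples are "is $c(y)\le0$?" and "is $y$ feasible and better than $x$?", with simple or sufficient decrease. A comparison of two values of the exact penalty function $f+\max_i\rho_i|c_i|$ has width two, whatever the weights. Comparisons of $L$ and of the $\ell_1$ penalty function are linear. Comparisons of $\Phi$ are not.

**4. A pattern search method based on signs.**

**4.1. Systems whose signs can be tested.** Let $G:\mathbb R^D\to\mathbb R^{D'}$, $D\ge2$, vanish at $w^*$. We call $G$ *testable* if two conditions hold.

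S1. *$G'$ is Lipschitz near $w^*$, and $G'(w^*)$ has rank $D$ and no zero row.*

S2. *For each component $l$, each $w$ near $w^*$, and each small $h>0$, one question yields $\sigma(l,w,h)\in\{\pm1\}$ with $\sigma(l,w,h)\,G_l(w)\ge-Ch$.*

Here and below, $C$ and the constants in $O(\cdot)$ depend on the problem but not on the iteration counters or tolerances. If $G_l$ is the derivative of a smooth function $\psi$ at $x$ along a bounded vector $z$, the question "is $\psi(x+hz)<\psi(x)$?" satisfies (S2), with $\sigma=-1$ for yes. If $G_l=c_i(x)$, we ask whether $c_i(x)<0$.

At a regular solution the following four systems are testable.

*The augmented Lagrangian system.* Take $w=(x,\lambda)$, $D=n+m$, and

$$G=\big(\nabla_x\Phi(x;\lambda,1),\ \nabla_x\Phi(x;\lambda,\tfrac12)\big). \tag{4.1}$$

The two blocks of $G'(w^*)$ are $[\,W+A^TA/\mu,\ A^T]$. If both annihilate $(\dot x,\dot\lambda)$, subtraction gives $A\dot x=0$, and then (2.1) gives $(\dot x,\dot\lambda)=0$. A zero row would require a zero column of $A$ and a corresponding zero row of $W$, contrary to (2.1). Each question compares $\Phi$ at $x$ and at a coordinate neighbor of $x$.

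*The Lagrangian system.* Take $w=(x,\lambda)$ and

$$G=(\nabla_xL,\ c). \tag{4.2}$$

The Jacobian is (2.1), and the questions are linear.

*The grouped system.* Split the constraints into $g=\lceil m/s\rceil$ groups of size at most $s$. Let $L_l$ be the sum of $\lambda_ic_i$ over group $l$. Take $w=(x,\lambda,\xi_2,\dots,\xi_g)$ with $\xi_l\in\mathbb R^n$, and

$$G=\Big(c,\ \ \nabla f+\nabla_xL_1+\sum_{l\ge2}\xi_l,\ \ (\nabla_xL_l-\xi_l)_{l\ge2}\Big). \tag{4.3}$$

Eliminating the $\xi_l$ reduces the Jacobian to (2.1). Here $D=m+gn$, and the questions have width $s$.

*The tangent system.* Let $m<n$, and order the variables so that the first $m$ columns of $A$ form a nonsingular matrix $A_1$. For $Z\in\mathbb R^{m\times d}$, let $z_1,\dots,z_d$ be the columns of $\begin{bmatrix}Z\\I\end{bmatrix}$. Take $w=(x,Z)$, $D=D'=n+md$, and

$$G=\Big(c(x),\ \ (c'(x)z_j)_{j\le d},\ \ (\nabla f(x)^Tz_j)_{j\le d}\Big). \tag{4.4}$$

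At $w^*$ the $z_j$ span $\ker A$. A null vector of $G'(w^*)$ satisfies $A\dot x=0$ and

$$z_j^T\nabla^2c_i\,\dot x+\nabla c_i^T\dot z_j=0,\qquad 0\le i\le m.$$

Summing with weights $(1,\lambda^*)$ gives $z_j^TW\dot x=0$ for all $j$. Thus $W\dot x$ is in the range of $A^T$, and (2.1) gives $\dot x=0$. Then $A_1\dot Z=0$, so $\dot Z=0$. The questions are separable.

**4.2. The local iteration.** The iteration is divided into *epochs*, numbered by $p\ge2$. Epoch $p$ receives a point $w$ and a radius $r\le\eta^2$, where $\eta=2^{-p}$.

**Step A [Calibration].** Do the following for each $l$. For a unit vector $v$, write $\sigma(v)=\sigma(l,w+\eta v,\eta^2)$.

1. For each pair $i<j$, consider the half circle from $e_i$ through $e_j$ to $-e_i$. Label $e_i$ with $\sigma(e_i)$, and label $-e_i$ with the opposite sign. Bisect $p$ times, labeling midpoints by $\sigma$ and keeping an arc whose ends have opposite labels. Let $v_{ij}$ be an end of the last arc.
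2. Choose a unit vector $\hat a_l$ that minimizes $\max_{i<j}|\hat a_l^Tv_{ij}|$, and replace it by $\sigma(\hat a_l)\hat a_l$.

**Step B [Choice of pattern].** Choose a set $\mathcal I$ of $D$ indices so that the matrix with rows $\hat a_l^T$, $l\in\mathcal I$, has the largest absolute determinant. Let $\Gamma$ be its inverse.

**Step C [Search].** Set $\rho=r$. Repeat $p^2$ times:

$$\sigma=\big(\sigma(l,w,\rho^2)\big)_{l\in\mathcal I},\qquad w\leftarrow w-\tfrac12\rho\,\Gamma\sigma,\qquad \rho\leftarrow\tfrac12(1+p^{-2})\rho .$$

Return the final point $w^+$ and the radius $r^+=p\,2^{-p^2}r$.

Since $r^+\le r/4$, the output is an admissible input for epoch $p+1$. An epoch asks $Dp^2+O(p)$ questions.

**4.3. The global algorithm.** We count each test made by the driver as a question. After outer iteration $j$ the driver issues a *report* $\tilde w_j$. It consists of $x^{(j)}$ and an approximation of $\bar\lambda^{(j)}$ to within $2^{-j}$, obtained by finitely many threshold questions. The *face* of the report is obtained by fixing each variable that lies within $1/j$ of a bound at its nearest bound.

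**Step 0 [Initialization].** Set $p_0=2$.

**Step 1 [Start].** Run the driver until it issues a new report with $j\ge4^{p_0}$. Let $w$ be this report, with its $x$ part projected onto its face. Set $p=p_0$ and $r=4^{-p_0}$.

**Step 2 [Epoch].** Perform epoch $p$ for (4.1) in the free variables of the face. Then let the driver ask one more question.

**Step 3 [Safeguard].** Let $\tilde w_j$ be the latest report. Accept the epoch if $\Gamma$ existed, no trial point outside $B$ was requested, the face of $\tilde w_j$ is the current face, and

$$\|w^+-w\|\le2r,\qquad\|w^+-\tilde w_j\|\le r^++1/j. \tag{4.5}$$

If the epoch is accepted, replace $(w,r,p)$ by $(w^+,r^+,p+1)$ and go to Step 2. Otherwise increase $p_0$ by one and go to Step 1.

The estimate $(\hat x_k,\hat\lambda_k)$ is the point most recently set in Step 1 or accepted in Step 3.

**5. Convergence analysis.**

**5.1. The relationship between the pattern size and the error.**

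PROPOSITION 5.1. *Let $G$ be testable and $p$ sufficiently large. If $\|w-w^*\|\le r\le4^{-p}$, then epoch $p$ is well defined, works within $O(2^{-p})$ of $w^*$, and returns $w^+$ with $\|w^+-w^*\|\le r^+$.*

*Proof.* Let $a_l^T$ be row $l$ of $G'(w^*)$, scaled to unit length. By (S1) and (S2),

$$\sigma(l,w',h)\,a_l^T(w'-w^*)\ge-C\big(h+\|w'-w^*\|^2\big) \tag{5.1}$$

for $w'$ near $w^*$. Hence every label $\sigma$ given to a vector $v$ in Step A, including the label of $-e_i$, satisfies $\sigma a_l^Tv\ge-C\eta$. The last arc has length $\pi\eta$, so $a_l^Tv_{ij}=O(\eta)$. By minimality, $\hat a_l^Tv_{ij}=O(\eta)$ as well.

The projections of $a_l$ and $\hat a_l$ on the $(i,j)$ coordinate plane are therefore within $O(\eta)$ of one line through the origin. So every $2\times2$ minor of $[a_l,\hat a_l]$ is $O(\eta)$. The squares of these minors sum to $1-(a_l^T\hat a_l)^2$, which gives $\hat a_l=\pm a_l+O(\eta)$. The last question of Step A selects the plus sign.

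Some $D$ of the $a_l$ are independent, so the determinant chosen in Step B is bounded away from zero. Let $\mathcal A$ have rows $a_l^T$, $l\in\mathcal I$. Then $\Gamma$ and $\mathcal A^{-1}$ are bounded, and $\mathcal A\Gamma=I+O(\eta)$.

We claim that $y=\mathcal A(w-w^*)$ satisfies $\|y\|_\infty\le\rho$ throughout Step C. This is true at the start. If it is true before a round, (5.1) gives $-C\rho^2\le\sigma_ly_l\le\rho$, and so $|y_l-\rho\sigma_l/2|\le\rho/2+C\rho^2$. After the round,

$$\|y\|_\infty\le\rho/2+C\rho^2+C\eta\rho\le\tfrac12(1+p^{-2})\rho$$

for large $p$. This proves the claim. At the end, $\|w^+-w^*\|\le C2^{-p^2}r\le r^+$. □

**5.2. Convergence results.**

THEOREM 5.2. *Let $G$ be testable. Let $p_0$ be sufficiently large, and start from $r=4^{-p_0}$ and $\|w-w^*\|\le r$. Run epochs $p_0,p_0+1,\dots$. After $k$ questions the latest output has error at most*

$$2^{-k/D+O(k^{2/3})}. \tag{5.2}$$

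*Thus, at a regular solution, the systems (4.1)–(4.4) use at most $n+m$, $n+m$, $m+n\lceil m/s\rceil$, and $n+md$ questions per bit, respectively.*

*Proof.* By Proposition 5.1, the radius bounds the error after every epoch. If question $k$ falls in epoch $P$, then $P=O(k^{1/3})$ and $k\le D\sum_{p=p_0}^Pp^2+O(P^2)$. The current radius satisfies

$$\log_2r\le-\sum_{p=p_0}^{P-1}(p^2-\log_2p)\le-k/D+O(P^2).\qquad\square$$

The constants in these proofs are uniform under small affine perturbations of $f$ and $c$. One choice of $p_0$ and of the starting point therefore serves all sufficiently small perturbations, which is the setting of the lower bounds below.

THEOREM 5.3. *Consider the algorithm of Section 4.3.*

*(i) Under the hypotheses of Theorem 2.1(i), every limit point of $\hat x_k$ is a Karush–Kuhn–Tucker point of (1.1).*

*(ii) Under the hypotheses of Theorem 2.1(ii), the error of $(\hat x_k,\hat\lambda_k)$ satisfies (5.2) with $D=n_F+m$. Here $n_F$ is the number of variables strictly between their bounds at $x^*$.*

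*Proof.* The driver receives infinitely many turns, so $j\to\infty$. Also $p\to\infty$, whether or not there are infinitely many restarts. When an estimate is set, it is within $4^{-p}+\sqrt n/j$ of the latest report. Its limit points in $x$ are thus limit points of $x^{(j)}$, and (i) follows.

For (ii), let $w^*=(x^*,\lambda^*)$. R-linear convergence gives $\|\tilde w_j-w^*\|\le1/j$ for large $j$. Hence all late reports have the face of $x^*$. If Step 1 is entered with $p_0$ large, Proposition 5.1 applies on this face to every later epoch, and each of them is accepted. So there are only finitely many restarts.

After the last restart, whatever the value of $p_0$, all epochs are accepted. The face must then be that of $x^*$. Since $r^+\le r/4$, the first inequality in (4.5) shows that $w$ converges and is always within $3r$ of its limit. The second shows that the limit is $w^*$. The count in Theorem 5.2 now applies, with one extra question per epoch. □

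**6. Lower bounds.** Fix a regular solution with $1\le m<n$. Perturb the data by

$$f^\theta(x)=f(x)+a_0^Tx,\qquad c_i^\theta(x)=c_i(x)+a_i^Tx+b_i .$$

The parameter $\theta\in\mathbb R^N$, $N=(m+1)n+m$, has the *blocks* $a_0$ and $(a_i,b_i)$, $1\le i\le m$. It ranges over a sufficiently small cube $\Theta$ centered at zero. By (2.1) and the implicit function theorem, there is a $C^1$ branch of regular solutions $(x^*(\theta),\lambda^*(\theta))$. A method may know everything about the problem except $\theta$. We write $|K|$ for the volume of a set $K$.

**6.1. The relationship between accuracy and volume.** We use two classical facts about a convex body $K\subset\mathbb R^N$. First, there are a point $\bar\theta$ and an ellipsoid $\mathcal E$ centered at zero with $\bar\theta+\mathcal E\subset K\subset\bar\theta+N\mathcal E$ [9]. Second, if $E\subset K$ has positive measure and $\pi$ is a polynomial of degree at most $\nu$, then [3] (see also [2])

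$$\sup_K|\pi|\le\big(4N|K|/|E|\big)^\nu\sup_E|\pi|. \tag{6.1}$$

We say that a vector *touches* a block if its component in that block is nonzero.

PROPOSITION 6.1. *There are $C,\delta_0>0$ with the following property. Let $K\subset\Theta$ be a convex polytope with nonempty interior, $\hat x\in\mathbb R^n$, and $0<\gamma\le1$. Suppose that*

$$E=\{\theta\in K\mid\|x^*(\theta)-\hat x\|\le\varepsilon\}$$

*has $|E|\ge\gamma|K|$, and that $\delta=\varepsilon\gamma^{-(m+1)}\le\delta_0$. Then $|K|\le C\delta^D$, where*

*(a) $D=n+m$ in general;*

*(b) $D=n+md$, if all $\lambda_i^*\neq0$ and each facet normal of $K$ touches only one block;*

*(c) $D=m(d+1)/s$, if all $\lambda_i^*\neq0$ and each facet normal touches at most $s$ of the blocks $1,\dots,m$.*

*Proof.* We take $\delta_0\le1$. Since $E$ is nonempty, $\hat x$ is as close to $x^*$ as we wish when $\Theta$ and $\delta_0$ are small. All constants below are independent of $K$, $\hat x$, $\varepsilon$, and $\gamma$.

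Let $J(\theta)$ be the $(m+1)\times n$ matrix whose rows are the gradients of $f^\theta,c^\theta_1,\dots,c^\theta_m$ at $\hat x$. It is affine in $\theta$. On $E$ we have $c^\theta(\hat x)=O(\varepsilon)$ and $(1,\lambda^*(\theta)^T)J(\theta)=O(\varepsilon)$. So $\det(J(\theta)Y)=O(\varepsilon)$ on $E$ for any fixed $n\times(m+1)$ matrix $Y$ of bounded norm. By (6.1),

$$c^\theta(\hat x)=O(\delta),\qquad\det(J(\theta)Y)=O(\delta)\qquad\text{for all }\theta\in K. \tag{6.2}$$

Take $\bar\theta$ and $\mathcal E$ as above, and let $P=(K-\bar\theta)\cap(\bar\theta-K)$. Then $\mathcal E\subset P$, and

$$|K|\le N^N|\mathcal E|\le N^N|P|.$$

Let $\bar g^T$ be the first row of $J(\bar\theta)$ and $\bar A$ the remaining rows. Put

$$V=\bar A^T(\bar A\bar A^T)^{-1},\qquad\bar\lambda=-V^T\bar g .$$

Then $V$ is bounded and $\bar\lambda$ is close to $\lambda^*$.

For $\Delta\in P$, write its blocks as $a_0$ and $(a_i,b_i)$. Let $g=a_0+\sum_i\bar\lambda_ia_i$, and let $H$ have rows $a_1^T,\dots,a_m^T$. Let $t\in\ker\bar A$ be a unit vector. Adding $\bar\lambda_i$ times constraint row $i$ to the first row, for each $i$, gives

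$$\det\big(J(\bar\theta+\tau\Delta)[t,V]\big)=\det\begin{bmatrix}\bar g^Tt+\tau g^Tt&\tau g^TV\\ \tau Ht&I+\tau HV\end{bmatrix}.$$

The right side equals

$$(\bar g^Tt+\tau g^Tt)\det(I+\tau HV)-\tau^2g^TV\operatorname{adj}(I+\tau HV)\,Ht .$$

By (6.2) this polynomial is $O(\delta)$ on $[-1,1]$, so its coefficients are $O(\delta)$. The constant coefficient gives $\bar g^Tt=O(\delta)$. The next two coefficients, and the first part of (6.2), then give

$$g^Tt=O(\delta),\qquad(V^Tg)^T(Ht)=O(\delta),\qquad a_i^T\hat x+b_i=O(\delta) \tag{6.3}$$

for all $\Delta\in P$.

*Proof of (a).* Let the columns of $T=[t_1,\dots,t_d]$ be an orthonormal basis of $\ker\bar A$. Consider the linear map

$$\Delta\mapsto\Big(\big((a_i^T\hat x+b_i)_i,\ T^Tg\big),\ \ \big(V^Tg,\ Ht_1\big),\ \ H[t_2,\dots,t_d,V]\Big).$$

It is an isomorphism of $\mathbb R^N$, and both it and its inverse are bounded. On $\mathcal E$, the first group of coordinates lies in a ball of radius $O(\delta)$ in $\mathbb R^n$, and the third group is bounded.

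The second group ranges over an ellipsoid $\{Sy\mid\|y\|\le1\}$ in $\mathbb R^{2m}$, with $S$ square. Let $Q$ be the symmetric matrix of the nondegenerate form $(\xi,\zeta)\mapsto\xi^T\zeta$. By (6.3), $\|S^TQS\|=O(\delta)$. Taking determinants gives $|\det S|=O(\delta^m)$. Hence $|\mathcal E|=O(\delta^{n+m})$.

*Proof of (b) and (c).* Write $P=\{\Delta\mid|v_j^T\Delta|\le1\text{ for all }j\}$, where the $v_j$ are multiples of the facet normals of $K$. In the respective blocks define the subspaces

$$U_0=\ker\bar A,\qquad U_i=\{(t+\beta\hat x,\ \beta)\mid t\in\ker\bar A,\ \beta\in\mathbb R\}\quad(1\le i\le m).$$

Their dimensions are $d$ and $d+1$.

Let $\xi=(t+\beta\hat x,\beta)$ be a unit vector in $U_i$, so that $t$ and $\beta$ are bounded. The functional

$$\varphi(\Delta)=g^Tt/\bar\lambda_i+\beta(a_i^T\hat x+b_i)$$

has component $\xi$ in block $i$. For $i=0$ and $\xi=t$, take $\varphi=g^Tt$ instead. By (6.3), $\varphi=O(\delta)$ on $P$. By polarity, $\varphi$ lies in $C\delta$ times the convex hull of the $\pm v_j$. Extend $\xi$ by zeros to $\mathbb R^N$ and take inner products with it. This gives

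$$\max_j|v_j^T\xi|\ge1/(C\delta). \tag{6.4}$$

Now select vectors from the $v_j$ one at a time. Suppose that some block $i$ is touched by fewer than $\dim U_i$ of those already selected. Then $U_i$ contains a unit vector $\xi$ orthogonal to all the selected vectors. Select a $v_j$ that attains the maximum in (6.4). Its distance from the span of the earlier vectors is at least $1/(C\delta)$.

The process stops with $R\le N$ independent vectors. They span a parallelepiped of $R$-dimensional volume at least $(C\delta)^{-R}$. The projection of $P$ onto their span therefore has volume at most $(2C\delta)^R$. As $P$ is bounded, $|P|=O(\delta^R)$.

When the process stops, each block $i$ is touched at least $\dim U_i$ times. In case (b) this forces $R\ge d+m(d+1)=n+md$. In case (c) it forces $sR\ge m(d+1)$. □

**6.2. Bounds on the rate of convergence.**

THEOREM 6.2. *Fix a regular solution with $1\le m<n$, and a method. For almost every $\theta\in\Theta$, and almost surely if the method is randomized, the following hold.*

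*(a) A linear method uses at least $n+m$ questions per bit of $x^*(\theta)$.*

*(b) If all $\lambda_i^*\ne0$, a separable method uses at least $n+m(n-m)$.*

*(c) If all $\lambda_i^*\ne0$, a method of width $s$ uses at least $m(n-m+1)/s$.*

*(d) Every method uses at least $n+m$ questions per bit of $(x^*(\theta),\lambda^*(\theta))$.*

*Parts (a)–(c) remain true for runs in which $o(k)$ of the first $k$ questions are unrestricted.*

*Proof.* By Fubini's theorem we may fix the random seed. Let $D$ be the number claimed in (a), (b), or (c), and suppose first that there are no unrestricted questions.

A sequence of $k$ answers determines at most $qk$ linear tests. Each is constant in $\theta$ or defines a half-space. The normal of that half-space touches only the blocks of the functions involved in the test. The bounding hyperplanes cut $\Theta$ into at most $(qk+1)^N$ polytopes. Up to a null set, the parameters that produce the given answers form a union of some of these polytopes.

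Thus $\Theta$ is partitioned, up to a null set, into at most $2^k(qk+1)^N$ polytopes, on each of which $\hat x_k$ is constant. Each facet normal of $\Theta$ touches one block, so these polytopes satisfy the relevant condition of Proposition 6.1.

Fix $\alpha>0$ and put

$$\gamma=2^{-2\alpha k},\qquad\delta=2^{-(1+2\alpha)k/D},\qquad\varepsilon=\delta\gamma^{m+1}.$$

Let $k$ be large, and call $\theta$ *successful* if $\|\hat x_k-x^*(\theta)\|\le\varepsilon$. In each polytope, either the successful fraction is below $\gamma$, or the polytope has volume at most $C\delta^D$. The successful set therefore has volume at most

$$\gamma|\Theta|+C\,2^k(qk+1)^N\delta^D\le C(qk+1)^N2^{-2\alpha k}. \tag{6.5}$$

Now allow unrestricted questions. For each binary string of length $\lfloor\alpha k\rfloor$, form a restricted method that answers them from the string, and answers no once the string is used up. A run with at most $\alpha k$ unrestricted questions among its first $k$ agrees, up to that time, with one of these methods. By (6.5), the parameters for which such a run is successful lie in a set of volume at most $C(qk+1)^N2^{-\alpha k}$.

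This bound is summable in $k$. By the Borel–Cantelli lemma, for almost every $\theta$ a run with $o(k)$ unrestricted questions satisfies

$$\liminf_k\|\hat x_k-x^*(\theta)\|^{1/k}\ge2^{-(1+2\alpha)/D-2\alpha(m+1)}.$$

Letting $\alpha\to0$ along a sequence proves (a)–(c).

For (d), the derivative of $(x^*(\theta),\lambda^*(\theta))$ with respect to $(a_0,b)$ at zero is minus the inverse of (2.1). So the parameters mapped into any one ball of radius $\varepsilon$ have volume $O(\varepsilon^{n+m})$. There are at most $2^k$ estimates after $k$ questions. Take $\varepsilon=2^{-(1+\alpha)k/(n+m)}$ and apply the Borel–Cantelli lemma again. □

By Theorem 5.2, the constants in (a), (b), and (d) are attained. If $s\le m\le n/2$, the constant in (c) is attained to within a factor of six.

**7. Application to inequality constrained minimization.** Consider

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)\le0. \tag{7.1}$$

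Suppose that $(x^*,\lambda^*)$ is regular in the sense of Section 2, with $1\le m<n$ and all $\lambda_i^*>0$. Further constraints that are inactive near $x^*$ make no difference. The points $x^*(\theta)$ are Karush–Kuhn–Tucker points of the perturbed versions of (7.1).

The extreme barrier function equals $f$ on the feasible set and $+\infty$ elsewhere. A *barrier method* asks whether a point is feasible, or compares two values of this function. Such a method is separable, so it uses at least $n+md$ questions per bit for almost every $\theta$. This is true however it chooses its search directions.

**7.1. A nearly optimal barrier method.** We use the tangent system (4.4). Let

$$\omega=\sum_i\lambda_i^*,\qquad V^*=\begin{bmatrix}A_1^{-1}\\0\end{bmatrix},$$

and let $M^*$ be $\omega$ times the last $d$ columns of $G'(w^*)^{-1}$. Like a chord method, the following method is given matrices of a fixed precision.

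THEOREM 7.1. *Under the assumptions above, fix a sufficiently large $p$ and put $\eta=2^{-p}$. Suppose we are given $V$ and $M$ within $\eta$ of $V^*$ and $M^*$, with the last $d$ rows of $V$ zero, and a point within $\eta^3$ of $w^*$. Then a barrier method with feasible estimates uses at most*

$$\frac{n+md+3m}{1-2(\log_2p)/p}$$

*questions per bit of $x^*$.*

*Proof.* We first show how to approach the set $c=0$ by feasibility questions. Suppose $y=x^*+O(\eta^2)$ and $\|c(y)\|_\infty\le\rho\le\eta^2$. Within distance $\eta$ of $x^*$ we have $c'(x)V=I+O(\eta)$. For each $i$, ask whether

$$y-2\rho\sum_{l\ne i}Ve_l$$

is feasible. Put $\sigma_i=-1$ if it is, and $\sigma_i=1$ otherwise. At this point every $c_l$ with $l\ne i$ is negative, and $c_i$ equals $c_i(y)+O(\eta\rho)$. Hence $\sigma_ic_i(y)\ge-C\eta\rho$.

As in Proposition 5.1, the *round*

$$y\leftarrow y-\tfrac12\rho V\sigma,\qquad\rho\leftarrow\tfrac12(1+p^{-2})\rho$$

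preserves $\|c(y)\|_\infty\le\rho$. Thus $\nu\le4p$ rounds ask $m\nu$ questions, move $y$ by $O(\rho)$, and leave $c(y)=O(2^{-\nu}\rho)$, where $\rho$ is the initial bound.

The method keeps $w=(x,Z)$ and $r$ such that

$$\|w-w^*\|\le r\le\eta^2,\qquad\|c(x)\|_\infty\le(r/\eta)^2. \tag{7.2}$$

This holds initially with $r=\eta^2$. Put $h=\eta r$. An iteration has four parts.

1. Apply $4p$ rounds to $x$, starting with $\rho=(r/\eta)^2\le r$. The result $x'$ satisfies $x'-x^*=O(r)$ and $c(x')=O(h^2)$.

2. For each $j$ we have $c(x'+hz_j)=O(hr)$. Apply $p$ rounds to $x'+hz_j$, starting with $\rho=phr$, and write the result as $x'+hz_j'$. Only the first $m$ coordinates change. Since $c(x'+hz_j')=O(ph^2)$, we get $c'(x')z_j'=O(ph)$. It follows that $w'=(x',Z')$ is within $O(r)$ of $w^*$.

3. Let $v=-\sum_lVe_l$. The points $y_0=x'+hv$ and $y_0+h(z_j'+\tau v)$, $|\tau|\le pr$, are feasible, since each constraint there equals $-h(1+O(\eta))$. Put $g_j=\nabla f(x')^Tz_j'=O(r)$. Because $\nabla f(x')^Tv=\omega+O(\eta)$,
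$$\frac{f(y_0+h(z_j'+\tau v))-f(y_0)}h=g_j+\omega\tau+O(ph).$$
The root $-g_j/\omega$ lies in $[-pr,pr]$. Bisecting this interval with $p$ comparisons gives $\tau_j$ with $g_j+\omega\tau_j=O(ph)$.

4. Let $\tau=(\tau_1,\dots,\tau_d)$. We now have $G(w')=(0,0,-\omega\tau)+O(ph)$. Since $r^2\le h$, this gives $w'-w^*=-M^*\tau+O(ph)$. Hence $(x'',Z^+)=w'+M\tau$ is within $O(ph)$ of $w^*$. Let $\zeta=O(r)$ be the last $d$ coordinates of $x''-x'$, and set $x^+=x'+\sum_j\zeta_jz_j'$.

Taylor's theorem gives $c(x^+)=O(h^2+phr+r^2)=O(r^2)$. The last $d$ coordinates of $x^+-x^*$ are $O(ph)$. As $A_1$ is nonsingular, $x^+-x^*=O(ph)$. So for large $p$, (7.2) holds for $(x^+,Z^+)$ with $r^+=p^2\eta r$.

The iteration asks $p(4m+md+d)=p(n+md+3m)$ questions and reduces $\log_2r$ by $p-2\log_2p$. Its estimate is the feasible point $y_0$, which is within $O(r)$ of $x^*$. □

**7.2. A bound at finite accuracy.** Theorem 6.2 is asymptotic. The next example shows that the factor $md$ is already present when $1/\varepsilon$ is polynomial in $n$, even for a known convex objective. For hidden vectors $a_i$ in the unit ball of $\mathbb R^d$, consider

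$$\underset{t\in\mathbb R^d,\ y\in\mathbb R^m}{\text{minimize}}\ \ \tfrac12\|t\|^2+\sum_iy_i\quad\text{subject to}\quad a_i^Tt\le y_i,\quad 1\le i\le m. \tag{7.3}$$

The solution has $t^*=-\sum_ia_i$.

PROPOSITION 7.2. *Let $0<\varepsilon\le1/2$ and $\Lambda=\log_2(1/\varepsilon)$. Suppose that a randomized barrier method asks $k$ questions and, on every instance of (7.3), finds $t^*$ to within $\varepsilon$ with probability at least $1/2$. Then*

$$k\ge md\,\big(\Lambda-\log_2(87m\Lambda)\big).$$

*Proof.* We may assume $k\le md\Lambda$. Draw the $a_i$ independently and uniformly from the ball, and fix a seed with success probability at least $1/2$.

A sequence of answers involves at most $2k$ points, which give at most $2k$ hyperplanes in each copy of $\mathbb R^d$. These cut each ball into at most $\sum_{i\le d}\binom{2k}{i}\le(2em\Lambda)^d$ cells. Hence, up to a null set, the instances are partitioned into at most $2^k(2em\Lambda)^{md}$ products of cells, on each of which the estimate is constant.

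Consider a product of probability at least $(4\varepsilon^d)^m$. Some factor $i$ has probability at least $4\varepsilon^d$. Given the other vectors, success confines $a_i$ to a ball of probability at most $\varepsilon^d$. So the conditional probability of success in this product is at most $1/4$. Therefore

$$\tfrac12\le\tfrac14+2^k(2em\Lambda)^{md}4^m\varepsilon^{md}.$$

Take logarithms, and use $2m+2\le4md$ and $32e<87$. □

This also gives a bound for the membership model of [11, 17]. Let $\mathcal K\subset\mathbb R^{n+1}$ consist of the points $(t,y,z)$ with

$$\|t\|\le m,\qquad a_i^Tt\le y_i\le m+2,\qquad\tfrac12\|t\|^2+\sum_iy_i\le z\le3m+3 .$$

This convex body contains the unit ball about $(0,(2,\dots,2),3m+2)$ and has diameter $O(n^2)$. Its points satisfy $z-\min_{\mathcal K}z\ge\frac12\|t-t^*\|^2$, and membership is decided by one feasibility question for (7.3). Take $m=\lfloor n/2\rfloor$. For large $n$ and every $\delta\le n^{-4}$, finding a point of $\mathcal K$ that minimizes $z$ to within $\delta$ then needs $\Omega(n^2\log(1/\delta))$ membership queries, even with randomization.

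**8. Conclusion.** At a regular solution, comparisons of the augmented Lagrangian locate the primal-dual pair at the best rate that yes-or-no questions allow, and they can do so within a globally convergent algorithm. When the multipliers are nonzero, separable methods pay exactly $m(n-m-1)$ more questions per bit to locate the point alone. The difficulty with feasible patterns described in [12] thus has a cost that no choice of pattern can remove.

Some questions remain. The constant for the extreme barrier is determined only to within $3m$. For the $\ell_1$ penalty function we prove only the lower bound $n+m$, and the quadratic bounds do not cover smooth penalty functions. Finally, the analysis assumes exact comparisons, and the algorithms have not been tested numerically.
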